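\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.4in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\ve}{\mathbf{e}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\Minit}{\mathcal{M}_{\textup{init}}}

\title[A Leave-One-Out Proof of the Initialization Bound]{A Leave-One-Out Proof of the Initialization Bound for Sum-of-Minimum Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ding, Chen, Wang, and Yin extended \texttt{$k$-means++} to sum-of-minimum optimization and proved the approximation factor $4(\kappa^2+\kappa)(2+\ln k)$, where $\kappa$ is the condition number. We give a short, self-contained proof of their theorem. Earlier proofs, including those for classic $k$-means, carry a potential function or a strengthened induction hypothesis through the whole run. Ours needs neither: we leave out one cluster at a time and examine only the last draw. The proof also gives the smaller factor $(\kappa^2+2\kappa^{3/2}+4\kappa)(2+\ln k)$, which is asymptotically exact as $\kappa$ and $k$ both grow.
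\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the sum-of-minimum model of Ding, Chen, Wang, and Yin \cite{DCWY}:
\begin{equation}\label{eq:model}
\operatorname*{minimize}_{\vx_1,\dots,\vx_k\in\bR^d}\ F(\vx_1,\dots,\vx_k):=\frac1N\sum_{i=1}^N\min_{1\le j\le k}f_i(\vx_j).
\end{equation}
The choice $f_i(\vx)=\frac12\|\vx-\vy_i\|^2$ gives \textbf{$k$-means clustering}. To initialize \eqref{eq:model}, Ding et al.\ adapt the \texttt{$k$-means++} algorithm \cite{AV}. Their main theorem \cite[Theorem 4.1]{DCWY} treats $L$-smooth, $\mu$-strongly convex sub-functions. It says that the expected optimality gap of the output is at most $4(\kappa^2+\kappa)(2+\ln k)$ times the smallest possible gap, where $\kappa=L/\mu$.

A proof of such a bound must control both the optimal clusters that the algorithm visits and those that it misses. The second task is the harder one and is the source of the logarithm. Our contributions are the following.
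\begin{itemize}
\item We control the missed clusters by a plain induction on $k$. If one cluster is left out, what remains is a sampling process of the same kind. Averaging over the $k$ ways to do this, and looking at the last draw, shows that one more cluster adds at most $1/k$ to the factor.
\item We control the visited clusters by one inequality for pairs of sub-functions. It applies to the uniform first draw as well, and it lowers the coefficient of $\kappa^2\ln k$ from $4$ to $1$.
\item We also give a short proof of the companion lower bound \cite[Theorem 4.2]{DCWY}, in a form showing that the coefficient $1$ cannot be lowered.
\end{itemize}

Section~\ref{sec:prelim} reviews earlier proofs and fixes the assumptions. Section~\ref{sec:alg} recalls the algorithm, Section~\ref{sec:theory} states the bounds, and Section~\ref{sec:conclusion} concludes. Complete proofs, which use no result from the cited papers, are in Appendices~\ref{app:upper} and~\ref{app:lower}.

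We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $H_k=1+\frac12+\dots+\frac1k$, with $H_0=0$.

\section{Related Work and Preliminary}\label{sec:prelim}

\subsection{Related work}
Arthur and Vassilvitskii \cite{AV} proved the factor $8(2+\ln k)$ for \texttt{$k$-means++}. They formulate a bound for every intermediate state and prove it by a double induction on the numbers of remaining draws and of unvisited clusters. Ding et al.\ \cite[Appendix C]{DCWY} follow the same plan.

The simplest earlier argument that we know is Dasgupta's \cite{Das}, which also adapts to \eqref{eq:model}. It introduces the potential
\[
(\text{number of wasted draws})\times(\text{average cost of an unvisited cluster}),
\]
where a draw is wasted if it falls in a visited cluster. It bounds the change of this potential separately for wasted and for useful draws, combines the two cases, and sums over the run. Makarychev, Reddy, and Shan \cite{MRS} improved the factor to $5(2+\ln k)$. Recently, Reddy \cite{Red} determined the exact ratio for Euclidean $k$-means, and Kaplan and Naori \cite{KN} obtained improved or tight bounds for powers of a metric. These three works have better constants than ours when $\kappa=1$, and each builds on or refines Dasgupta's accounting.

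Several of our ingredients are borrowed. The split into visited and unvisited clusters, the practice of bounding a visited cluster by its cost after the first visit, and the use of Cauchy--Schwarz for a cost-biased draw all come from \cite{AV}. Lemma~\ref{lem:cluster} starts from the symmetrization over pairs in \cite[Section 4]{MRS}; we finish it without the centroid identity and the extreme-point argument used there. Abstract sampling games with decreasing weights appear in \cite{BERS,GOR}, and a process with removable items and one permanent item appears in \cite{KN}. The leave-one-out induction in Lemma~\ref{lem:urn} is, to our knowledge, new. It is in the spirit of backwards analysis \cite{Sei}.

\subsection{Definitions and assumptions}
We work under the hypotheses of \cite[Theorem 4.1]{DCWY}.

\begin{assumption}\label{asp:convex}
The functions $f_1,\dots,f_N:\bR^d\to\bR$ are $L$-smooth and $\mu$-strongly convex, where $0<\mu\le L$.
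\end{assumption}

Let $\vx_i^*$ be the minimizer of $f_i$, and set
\[
\kappa=\frac L\mu,\qquad f^*=\frac1N\sum_{i=1}^Nf_i(\vx_i^*),\qquad F^*=\inf F,\qquad g_i(\vx)=f_i(\vx)-f_i(\vx_i^*).
\]
We use Assumption~\ref{asp:convex} only through its standard consequence
\begin{equation}\label{eq:growth}
g_i(\vx)\le\frac L2\|\vx-\vx_i^*\|^2\le\kappa\,g_i(\vx),\qquad \vx\in\bR^d,\ i\in[N].
\end{equation}

\begin{assumption}[$k$-separate]\label{asp:separate}
At least $k$ of the points $\vx_1^*,\dots,\vx_N^*$ are distinct.
\end{assumption}

\section{Algorithm}\label{sec:alg}

The initialization of \cite{DCWY} draws $k$ indices in turn and outputs the corresponding minimizers. The first index is uniform. Afterwards, index $i$ is drawn with probability proportional to its \emph{score} $v_i$, the least value of $g_i$ at the points chosen so far.

Algorithm~\ref{alg:init} is the same procedure. It uses the familiar device of starting all scores at one large constant, so that the first round needs no separate treatment.

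\begin{algorithm}[htb!]
\caption{Initialization \cite{DCWY}}\label{alg:init}
\begin{algorithmic}[1]
\State Set $\Minit=\emptyset$ and $v_1=\dots=v_N=1+\max_{i,h}g_h(\vx_i^*)$.
\For{$t=1,\dots,k$}
\State Draw $i\in[N]$ with probability proportional to $v_i$, and add $\vx_i^*$ to $\Minit$.
\State For every $h\in[N]$, replace $v_h$ by $\min\{v_h,g_h(\vx_i^*)\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

For $A\subseteq[N]$, we call $v(A)=\sum_{i\in A}v_i$ the current \emph{cost} of $A$. Costs never increase. By Assumption~\ref{asp:separate}, $v([N])$ is positive before each draw. Its final value is $N(F(\Minit)-f^*)$.

\section{Theoretical Analysis}\label{sec:theory}

This section states the upper bound and then shows in what sense it is tight. Throughout, let
\[
\alpha=\kappa\bigl(3+(1+\sqrt\kappa)^2\bigr)=\kappa^2+2\kappa^{3/2}+4\kappa.
\]

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{asp:convex} and~\ref{asp:separate}, the output of Algorithm~\ref{alg:init} satisfies
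\[
\bE F(\Minit)-f^*\le\alpha\,(1+H_k)\,(F^*-f^*).
\]
\end{theorem}

Since $\kappa\ge1$, we have $\alpha\le3\kappa^2+4\kappa$. Also $H_k\le1+\ln k$. Theorem~\ref{thm:upper} therefore contains \cite[Theorem 4.1]{DCWY}, namely
\[
\bE F(\Minit)-f^*\le4(2+\ln k)\left(\frac{L^2}{\mu^2}+\frac L\mu\right)(F^*-f^*).
\]
The proof, in Appendix~\ref{app:upper}, rests on two lemmas. Lemma~\ref{lem:cluster} supplies the factor $\alpha$ and holds all the geometry. Lemma~\ref{lem:urn} supplies the factor $H_k$ and replaces the double induction of \cite{AV,DCWY} and the potential of \cite{Das}.

\begin{theorem}\label{thm:lower}
Let $k\ge2$, $0<\mu\le L$, and $\epsilon>0$. There is an instance satisfying Assumptions~\ref{asp:convex} and~\ref{asp:separate} for which $F^*>f^*$ and
\[
\frac{\bE F(\Minit)-f^*}{F^*-f^*}\ge(\kappa^2+1)\Bigl(1-\frac1k\Bigr)H_{k-1}-\epsilon.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. As $H_{k-1}\ge\ln k$, a small $\epsilon$ recovers the lower bound $\frac12\kappa^2\ln k$ of \cite[Theorem 4.2]{DCWY}, which is trivial for $k=1$. Together, the two theorems show that the worst-case ratio is $(1+o(1))\kappa^2\ln k$ when $\kappa$ and $k$ both tend to infinity.

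\section{Conclusion}\label{sec:conclusion}

The initialization bound for sum-of-minimum optimization follows from an inequality for two sub-functions and a computation on one draw. The second step uses no geometry, so it shortens the analysis of classic \texttt{$k$-means++} as well. We have not determined the exact ratio for a fixed $\kappa>1$.

\appendix

\section{Initialization error bound}\label{app:upper}

In this section we prove Theorem~\ref{thm:upper}. We begin with the effect of a draw on the cluster that receives it.

\begin{lemma}\label{lem:cluster}
Fix the scores before any round of Algorithm~\ref{alg:init}, a set $A\subseteq[N]$ with $v(A)>0$, and a point $\vz\in\bR^d$. Given that the index drawn lies in $A$, the expected cost of $A$ after the round is at most $\alpha\sum_{i\in A}g_i(\vz)$.
\end{lemma}

\begin{proof}
Let $q_{ih}=\min\{v_h,g_h(\vx_i^*)\}$, so that the expected cost is $\sum_{i,h\in A}v_iq_{ih}/v(A)$. It suffices to prove
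\begin{equation}\label{eq:pair}
v_iq_{ih}+v_hq_{hi}\le\alpha\bigl(v_ig_h(\vz)+v_hg_i(\vz)\bigr),
\end{equation}
since we may then sum over $(i,h)\in A\times A$ and divide by $2v(A)$. The left side vanishes if either score is zero, so by symmetry we assume $v_i\ge v_h>0$.

Put $D=\frac L2\|\vx_i^*-\vx_h^*\|^2$. By \eqref{eq:growth} and the triangle inequality,
\[
q_{ih},\,q_{hi}\le D,\qquad \sqrt{v_i}\le\sqrt{\kappa v_h}+\sqrt D,\qquad \sqrt D\le\sqrt{\kappa g_h(\vz)}+\sqrt{\kappa g_i(\vz)}.
\]
(For the middle inequality, take a chosen point $\vx$ with $v_h=g_h(\vx)$ and use $v_i\le g_i(\vx)$. In the first round, use $v_i=v_h$.) With $c=(1+\sqrt\kappa)^2$, it follows that
$v_iq_{ih}\le c\max\{v_h,D\}\min\{v_h,D\}=c\,v_hD$. Hence
\[
\Bigl(\frac1{v_i}+\frac1{v_h}\Bigr)(v_iq_{ih}+v_hq_{hi})
=q_{ih}+q_{hi}+\frac{v_h}{v_i}q_{hi}+\frac{v_i}{v_h}q_{ih}\le(3+c)D.
\]
By Cauchy--Schwarz,
\[
D\le\kappa\Bigl(\sqrt{g_h(\vz)}+\sqrt{g_i(\vz)}\Bigr)^2
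\le\kappa\Bigl(\frac1{v_i}+\frac1{v_h}\Bigr)\bigl(v_ig_h(\vz)+v_hg_i(\vz)\bigr).
\]
The last two displays give \eqref{eq:pair}.
\end{proof}

Next we describe the algorithm at the level of clusters. Red balls will stand for the unvisited clusters, and one black ball for all the visited ones.

\begin{definition}
A \emph{$k$-urn} is a random process, with finitely many outcomes, that starts with red balls $1,\dots,k$ and one black ball and runs for $k$ rounds. Each round has two steps.
\begin{itemize}
\item \textbf{Update.} An arbitrary randomized procedure, which may use the whole past, gives the balls in the urn nonnegative weights with a positive sum. No red ball may be heavier than in the previous round.
\item \textbf{Draw.} Given everything so far, a ball is drawn with probability proportional to its weight. A red ball is removed, and the black ball is put back.
\end{itemize}
The \emph{leftover} is the total weight of the red balls that remain after the last draw.
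\end{definition}

\begin{lemma}\label{lem:urn}
Let $Y$ be the leftover of a $k$-urn, and let $X\ge0$ be a random variable that bounds the black weight in every round. Then $\bE Y\le H_k\,\bE X$.
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=0$ we have $Y=0$, so let $k\ge1$.

Fix a red ball $j$ and perform each draw in two stages: first decide whether $j$ is drawn, and if it is not, draw one of the other balls in proportion to weight. Now ignore ball $j$, count only the second stages as draws, and regard everything else as part of the updates. Since $j$ is drawn at most once, there are at least $k-1$ second stages. Stopping after $k-1$ of them gives a $(k-1)$-urn. By induction, its leftover $Y_j$ satisfies $\bE Y_j\le H_{k-1}\bE X$.

Consider the original urn just before its last draw. Let $R$ be the set of red balls present, $w_j$ their weights, $U=\sum_{j\in R}w_j$, and $b$ the black weight. Let $\Delta$ be the red weight that the last draw removes, so that $Y=U-\Delta$. If $j\notin R$, the urn without $j$ ends with round $k$, and $Y_j=Y$. If $j\in R$, it ends with round $k-1$, and $Y_j\ge U-w_j$ because red weights do not increase. Thus
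\[
\sum_{j=1}^k(Y-Y_j)\le\sum_{j\in R}(w_j-\Delta)=U-|R|\,\Delta .
\]
By Cauchy--Schwarz, the mean of the right side over the last draw is
\[
U-\frac{|R|\sum_{j\in R}w_j^2}{U+b}\le U-\frac{U^2}{U+b}=\frac{Ub}{U+b}\le b.
\]
Therefore $k\,\bE Y\le\sum_j\bE Y_j+\bE b\le(kH_{k-1}+1)\,\bE X=kH_k\,\bE X$.
\end{proof}

\begin{theorem}[Restatement of Theorem~\ref{thm:upper}]
Under Assumptions~\ref{asp:convex} and~\ref{asp:separate}, we have $\bE F(\Minit)-f^*\le\alpha(1+H_k)(F^*-f^*)$.
\end{theorem}

\begin{proof}
Fix any $\vz_1,\dots,\vz_k\in\bR^d$. Partition $[N]$ into clusters $A_1,\dots,A_k$, possibly empty, by assigning each $i$ to a $j$ that minimizes $g_i(\vz_j)$. Call $A_j$ \emph{visited} once an index in it has been drawn. Let $X_j$ be the cost of $A_j$ just after the round of its first visit, with $X_j=0$ if there is none, and put $X=\sum_jX_j$. Condition on the round of the first visit to $A_j$ and on the draws before that round. Lemma~\ref{lem:cluster} then gives $\bE X_j\le\alpha\sum_{i\in A_j}g_i(\vz_j)$, so
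\[
\bE X\le\alpha N\bigl(F(\vz_1,\dots,\vz_k)-f^*\bigr).
\]

Represent each unvisited cluster by a red ball and the union of the visited clusters by the black ball, with costs as weights. Algorithm~\ref{alg:init} is then a $k$-urn, in which the choice of an index within the drawn ball belongs to the following update. Since costs never increase, the visited clusters cost at most $X$ at all times, and the unvisited ones finally cost at most the leftover $Y$. By Lemma~\ref{lem:urn},
\[
N\bigl(\bE F(\Minit)-f^*\bigr)\le\bE X+\bE Y\le(1+H_k)\,\bE X .
\]
Combine the two displays and take the infimum over $\vz_1,\dots,\vz_k$.
\end{proof}

\section{Tightness of the error bound}\label{app:lower}

In this section we prove Theorem~\ref{thm:lower}. The instance is that of \cite[Appendix C]{DCWY}, with fewer coordinates. In place of the induction used there, we move the clusters far apart and condition on the first repeated visit. A similar first-order computation explains the ``reservoir'' example for $k$-means in \cite{Red}.

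\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write points as $(\vy,s)\in\bR^k\times\bR$, and let $\ve_1,\dots,\ve_k$ be the standard basis of $\bR^k$. For $j\in[k]$, cluster $j$ consists of $n$ copies of the first function below and one copy of the second:
\[
\frac\mu2\|\vy-m\ve_j\|^2+\frac L2s^2,\qquad\qquad \frac L2\|\vy-m\ve_j\|^2+\frac\mu2(s-1)^2 .
\]
Both assumptions hold and $f^*=0$. There are $2k$ distinct minimizers, so $F^*>0$. The points $(m\ve_j,0)$ show that $NF^*\le k\mu/2$.

Fix $n$ and let $m\to\infty$. After the first round, an unvisited cluster has cost between $Q$ and $Q+\calO(1)$, where $Q=(n\mu+L)m^2$, and a visited cluster has cost $\calO(1)$. So the event $G_t$ that the first $t$ draws visit $t$ different clusters has probability $1-o(1)$ for every $t\le k$.

In any round after the first, a first visit to a cluster selects the second function with probability $L/(n\mu+L)+o(1)$. This leaves the cluster with cost $nL/2$, while the other choice leaves cost $\mu/2$. For large $m$, draws in other clusters do not affect this cost. Its mean is $\beta+o(1)$, where
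\[
\beta=\frac{n(L^2+\mu^2)}{2(n\mu+L)}.
\]
Hence the total cost $B_t$ of the visited clusters after $t$ rounds satisfies $\bE[B_t\mathbf 1_{G_t}]\ge(t-1)\beta-o(1)$.

Let $1\le t<k$ and fix the first $t$ draws so that $G_t$ holds. The next draw falls in a visited cluster with probability $(1-o(1))B_t/((k-t)Q)$. If it does, some cluster is never visited, and the final cost is at least $Q$. On $G_k$ the final cost is $B_k$. Summing over the disjoint events $G_t\setminus G_{t+1}$ and $G_k$, we obtain
\[
N\,\bE F(\Minit)\ge\sum_{t=1}^{k-1}\frac{(t-1)\beta}{k-t}+(k-1)\beta-o(1)=(k-1)H_{k-1}\,\beta-o(1).
\]
Finally, $NF^*\le k\mu/2$, and $2\beta/\mu\to\kappa^2+1$ as $n\to\infty$. Taking first $n$ and then $m$ large enough proves the claim.
\end{proof}

\end{document}
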